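# The Size and Risk of PILOT Trees on Linear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PILOT is a linear model tree that fits one predictor at a time and lets the BIC decide between a straight line, a split, and stopping. Known rates for linear data rely on additional rules that prevent the tree from growing. In this paper we ask how large the tree becomes on linear data when it is left to stop by itself. With $p$ predictors, Gaussian errors and a positive Hölder continuous design density, we show that it has at most $\exp(C\sqrt{\log n})$ leaves and risk at most $\exp(C\sqrt{\log n})/n$. This order cannot be improved. For design densities arbitrarily close to uniform, the number of leaves and $n$ times the risk both equal
$$2^{\sqrt{\binom p2\log_2 n}}$$
up to powers of $\log n$. The splits are caused by curvature in the regressions of the predictors on each other. They disappear when these regressions are linear, and a small change to the selection rule restores the parametric rate up to logarithms.

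*Keywords:* BIC, Convergence rates, Greedy algorithms, Linear model trees, Lower bounds.

## 1 Introduction

Regression trees such as CART (Breiman et al., 1984) predict by a constant in each leaf, which is costly when the regression function is linear. Tan et al. (2022) showed that honest trees of this kind suffer from the curse of dimensionality even on linear data. Linear model trees address this by allowing linear predictions. They go back to Friedman (1979) and Quinlan (1992), and new algorithms continue to appear (Wang et al., 2026).

The PILOT algorithm of Raymaekers et al. (2024) is a linear model tree that needs no pruning. In each node it compares five univariate models by their BIC and passes on the residuals of the winner. One of these models is a straight line, which leaves the node intact. Repeated straight lines amount to $L^2$ boosting (Bühlmann, 2006), so PILOT is able to fit a multiple linear regression without any split.

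For linear data, Raymaekers et al. (2024) obtain the risk bound $\mathcal O(\log(n)/n^{\tau})$ with $0<\tau<1$, from the geometric convergence of boosting (Freund et al., 2017). The same bound was later given for forests of PILOT trees (Raymaekers et al., 2025). In both results $\tau$ is a tuning parameter. A node may not be split if it has fewer than $n^\tau$ cases, or if its volume or the variance of a predictor is below a fixed threshold. The size of the tree is thus limited by assumption. We know of no sharper upper bound and of no lower bound beyond the parametric one.

There is also a growing theory for CART (Klusowski and Tian, 2024). Under a sufficient impurity decrease condition its bias decays geometrically in the depth, which yields polynomial rates (Chi et al., 2022; Mazumder and Wang, 2023). Xu et al. (2026) study a data-driven stopping rule by comparing square roots of empirical and population gains uniformly over boxes, a device that we also use.

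None of this work tells us whether PILOT, stopped only by its BIC, recognizes a linear model. We find that in general it does not, and we determine the cost. Our results are:

- **Nearly parametric rate:** For every positive continuous design density the risk is $n^{-1+o(1)}$, with no limit on the depth and a fixed minimal leaf size. For Hölder densities it is at most $\exp(C\sqrt{\log n})/n$.
- **Sharpness:** For the density proportional to $1+\theta(x_1+\dots+x_p)$ with small $\theta>0$, we find the size of the tree and its risk up to logarithmic factors, in every dimension.
- **Role of the depth:** For that density the risk at depth $K$ is $2^{-K^2/\binom p2+\mathcal O(K)}$ until the noise level is approached, so it decays faster than geometrically.
- **Avoiding the splits:** There are no splits when the predictors have linear regressions on each other. For other designs, giving priority to straight lines reduces the loss to a power of $\log n$.

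Section 2 recalls the algorithm and explains why it splits. Section 3 states the results and the ideas behind them, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=f(X)+\epsilon,\qquad f(x)=\beta_0+\beta_1x_1+\dots+\beta_px_p .$$
The error $\epsilon\sim N(0,\sigma^2)$, with $\sigma>0$, is independent of $X=(X^{(1)},\dots,X^{(p)})$. The dimension $p\ge2$ is fixed. Throughout, the law $P$ of $X$ has a density $q$ on $[0,1]^p$ with $\kappa:=\sup q/\inf q<\infty$.

### 2.1 Models and selection rule

PILOT starts in the node $[0,1]^p$ with prediction zero. In a node with $t$ cases it fits the following models to the current residuals by least squares, for each predictor and each pivot.

| Model | Fit | Effect on the node | $v$ |
|---|---|---|---|
| CON | constant | stops | 1 |
| LIN | straight line | continues without a split | 2 |
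| PCON | two constants | splits | 5 |
| BLIN | continuous broken line | splits | 5 |
| PLIN | two unrelated lines | splits | 7 |

There is one pivot in each gap between consecutive observed values of a predictor, provided at least $n_{\rm leaf}$ cases lie on either side. The candidate with the smallest value of
$$\mathrm{BIC}=t\log(\mathrm{RSS}/t)+v\log t$$
is added to the prediction. Ties may be broken in any way.

### 2.2 Stopping and truncation

A node becomes a leaf when CON is selected or when it has fewer than $n_{\rm fit}$ cases. The numbers $n_{\rm fit}$ and $n_{\rm leaf}\ge5$ are fixed, for instance at their default values 10 and 5. The depth is unlimited, except in Corollary 4. In a node with very few cases a run of LIN fits may never end. We allow any rule for ending such runs in nodes with fewer than $(\log n)^2$ cases.

We keep both truncations of PILOT. The first clips the running prediction to the interval that has the same center as the range of the responses and three times its length. The second acts on new data only, and clips the predictor used in a node to its training range in that node.

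We write $\hat f$ for the final prediction, $N_n$ for the number of leaves, and
$$R_n=\int(\hat f-f)^2\,dP$$
for the risk.

### 2.3 Why a linear function gets split

In a node $T$ the error of the current prediction is an affine function $a+\sum_i b_ix_i$. A fit on the $j$-th predictor only sees its conditional mean
$$a+b_jx_j+\sum_{i\ne j}b_i\,\mathbb E[X^{(i)}\mid X^{(j)}=x_j,\ X\in T].$$
This function is usually curved. A split then gains an amount proportional to $t$ over LIN, whereas its extra penalty is of order $\log t$. Further LIN fits would have removed the curvature along with the slopes $b_i$, but the greedy rule does not look that far.

The splits also have a useful side effect. In a smaller box the predictors are closer to independent, so each fit removes a larger share of the error. The rate is determined by the balance between these two effects.

## 3 Theoretical results

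Constants in this section do not depend on $n$. The phrase *with high probability* means with probability $1-\mathcal O(n^{-2})$.

### 3.1 Convergence rate for general designs

**Theorem 1.**

(i) *If $q$ is continuous, then for every $\gamma>0$ we have $N_n\le n^{\gamma}$ and $R_n\le n^{-1+\gamma}$ with high probability.*

(ii) *Let $q$ be Hölder continuous with exponent $\alpha\in(0,1]$, and put $\rho_n=2^{\,p\sqrt{(2/\alpha)\log_2n}}$. Then with high probability*
$$N_n\le C(\log n)^{p+4}\rho_n,\qquad R_n\le C(\log n)^{p+5}\,\frac{\rho_n}{n}.$$

*For large $n$ both risk bounds also hold for $\mathbb E[R_n]$.*

**Remark 2.** These rates are faster than $\log(n)/n^\tau$ for every $\tau<1$, and are attained without tuning. The assumptions on the data are not nested with those of Raymaekers et al. (2024), who take bounded responses and impose an eigenvalue condition on the design.

Geometric convergence alone would give a depth of order $\log n$, and hence only a polynomial bound on the number of leaves. The key to the proof is that a predictor whose side of the node has length $h$ cannot be selected again until the error has dropped by a factor $Ch^\alpha$. Once $h\le\exp(-\sqrt{\log n})$, it is used only $\mathcal O(\sqrt{\log n})$ more times before the noise level is reached. A separate argument shows that the BIC keeps the subtrees below the noise level small.

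### 3.2 The exact rate for a nearly uniform design

The factor $\exp(C\sqrt{\log n})$ is a property of the algorithm. Consider the design
$$q(x)=\frac{1+\theta(x_1+\dots+x_p)}{1+p\theta/2},\tag{1}$$
and put
$$k_n=\sqrt{\tbinom p2\log_2n}\,.$$

**Theorem 3.** *For each $p\ge2$ there is a $\theta_0>0$ with the following property. Let $q$ be given by (1) with $0<\theta\le\theta_0$, and let $\beta_1,\dots,\beta_p>0$. Then with high probability*
$$c\,2^{k_n}\le N_n\le C(\log n)^4\,2^{k_n},\qquad c\,\frac{2^{k_n}}{n}\le R_n\le C(\log n)^5\,\frac{2^{k_n}}{n},$$
*where $c>0$. Moreover, every leaf has depth at least $k_n-C$.*

Since $2^{k_n}$ outgrows every power of $\log n$, PILOT misses the rate of least squares by more than any logarithmic factor. The exponent in Theorem 1(ii) with $\alpha=1$ exceeds $k_n$ by the factor $2\sqrt{p/(p-1)}$, so it has the correct order in both $n$ and $p$.

The proof follows the tree level by level. Each node is cut close to its middle, and the predictors are used about equally often. At depth $k$ the correlations are then of order $2^{-2k/p}$, and the error shrinks by this factor once every $p-1$ steps on average. It is therefore about $2^{-k^2/(p(p-1))}$, which equals $n^{-1/2}$ at $k=k_n$. This also describes the effect of a maximal depth.

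**Corollary 4.** *In the setting of Theorem 3, suppose that no model is fitted once depth $K$ is reached. There is a constant $d$ such that with high probability, for all $1\le K\le \lfloor k_n\rfloor-d$, the tree has $2^K$ leaves and*
$$\log_2R_n=-K^2\Big/\tbinom p2+\mathcal O(K).$$

In particular, with any fixed maximal depth PILOT is inconsistent for this linear model, although its limiting error is very small when $K$ is large.

### 3.3 Avoiding the splits

At $\theta=0$ the behavior is different. The next result covers all designs with independent predictors and $\kappa<\infty$.

**Proposition 5.** *If $\mathbb E[X^{(i)}\mid X^{(j)}]$ is affine in $X^{(j)}$ for all $i\neq j$, then $N_n=1$ with probability tending to one, and $R_n=\mathcal O_P(\log(n)/n)$.*

For other designs we can change the selection rule as follows. Whenever some LIN candidate has a lower BIC than CON, fit the best LIN candidate. Otherwise apply the usual rule.

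**Proposition 6.** *With the modified rule, and for every density with $\kappa<\infty$, we have $N_n\le C(\log n)^4$ and $R_n\le C(\log n)^5/n$ with high probability.*

## 4 Conclusion

We studied PILOT on linear data without the restrictions on node size used in earlier work. Its own stopping rule suffices for a nearly parametric rate. However, an arbitrarily weak dependence between the predictors can make it grow $\exp(\Theta(\sqrt{\log n}))$ leaves, and the risk is inflated by the same factor. This matters for interpretation, because a split with a highly significant gain need not indicate any nonlinearity in the response.

Our results are asymptotic, and for small $\theta$ the splits appear only in very large samples. We have not evaluated the modified rule empirically. Other directions for future research are discontinuous design densities, a growing number of predictors, and the question of whether averaging in a forest removes the extra factor.

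---

# APPENDIX

## A Preliminary results

### A.1 Notation

By scale equivariance we take $\sigma=1$. We put $L=\log n$ and assume that $n$ is large. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In Appendix A these constants depend only on $p$ and on an upper bound for $\kappa$. All error terms are uniform over nodes.

A *box* $T\subset[0,1]^p$ is a product of intervals. It has side lengths $h_1,\dots,h_p$ and contains $t$ cases. It is *large* if $t\ge L^2$, and *small* otherwise. The inner product $\langle\cdot,\cdot\rangle_T$ is the sum over the cases in $T$, **not** divided by $t$, and $\|\cdot\|_T$ is its norm. We write $\mathbb E_T$ and $\mathrm{Var}_T$ for moments under $P$ given $X\in T$.

The *free run* is PILOT without truncation, halted whenever it enters a small box. Lemma 10 will show that it agrees with PILOT in large boxes. A *state* of the free run is a pair $(T,e)$, where $T$ is the current node and $e$ is $f$ minus the current prediction. A *step* is the selection and fitting of one model. The function $e=a+\sum_ib_ix_i$ is affine, and the residuals are $e+\epsilon$. With $\bar e$ the sample mean of $e$ in $T$, define
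$$u_i=b_ih_i,\qquad U=\max_i|u_i|,\qquad E=\|e-\bar e\|_T^2 .$$
Primes refer to a successor state $(T',e')$, where $T'=T$ after LIN. A step on predictor $j$ leaves $b_i$, $h_i$ and $u_i$ unchanged for $i\ne j$.

A state is *active* if its box is large and $tU^2\ge L^2$. In that case
$$(1+U^2)L\le 2tU^2/L=o(tU^2).\tag{2}$$

Finally, $\omega(h)$ is the supremum of $|q(x)/q(x')-1|$ over points $x,x'$ that differ in only one coordinate, and there by at most $h$.

### A.2 Concentration

**Lemma 7.** *With high probability the following hold for all boxes $T$.*

(E1) *For every polynomial $g$ of degree at most two,*
$$\Big|\sum_{X_i\in T}g(X_i)-n\int_Tg\,dP\Big|\le C\big(\sqrt{nP(T)L}+L\big)\sup_T|g|.$$

(E2) *For every affine $g$ we have $|\langle g,\epsilon\rangle_T|\le C\sqrt L\,\|g\|_T$. Also $\big|\|\epsilon\|_T^2-t\big|\le C(\sqrt{tL}+L)$.*

(E3) *Let $T$ be partitioned by successively splitting large boxes with $t_1,\dots,t_m$ cases at pivots. If $\Pi$ is the orthogonal projection onto the functions that are affine on each cell, then*
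$$\|\Pi\epsilon\|_T^2\le3\sum_{l=1}^m\log t_l+CL.$$

(E4) *Both $\max_i\epsilon_i$ and $-\min_i\epsilon_i$ lie in $[\sqrt L,3\sqrt L]$.*

*Proof.* For $g=1$, apply Bernstein's inequality to the at most $(n+1)^{2p}$ boxes with corners in $n^{-1}\mathbb Z^p$. Any box lies between two such boxes, the inner one possibly empty, whose probabilities differ by $\mathcal O(1/n)$. For general $g$, use coordinates $z$ in which $T$ is the unit cube. The coefficients of $g$ are then $\mathcal O(\sup_T|g|)$. Each monomial is an average of indicators of sub-boxes, for instance $z_iz_j=\int_0^1\!\int_0^1 1\{z_i>r,z_j>s\}\,dr\,ds$. This proves (E1).

Now condition on the design. Lemma 1 of Laurent and Massart (2000) states that each of the events
$$\chi^2_\nu\ge \nu+2\sqrt{\nu x}+2x\qquad\text{and}\qquad\chi^2_\nu\le \nu-2\sqrt{\nu x}$$
has probability at most $\exp(-x)$. Boxes cut out at most $(n+1)^{2p}$ sets of cases, so a union bound gives (E2).

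For (E3) we use a weighted union bound, as is usual in model selection (Barron et al., 1999). Give a recursive partition the weight $\prod_l(4pt_l)^{-1}$. For any set of cases the weights sum to at most 2. This follows by induction on $t$, since there are at most $pt$ first splits and $1+pt\,(4pt)^{-1}\cdot2\cdot2=2$. Apply the upper tail bound with
$$x=\sum_l\log(4pt_l)+(2p+3)L,\qquad \nu\le(p+1)(m+1).$$
As $\nu+2\sqrt{\nu x}+2x\le3\nu+2.5x$, we get $\|\Pi\epsilon\|_T^2\le2.5\sum_l\log t_l+Cm+CL$ simultaneously for all boxes and partitions. The term $Cm$ is absorbed because $\log t_l\ge2\log L\to\infty$.

Statement (E4) follows from the usual Gaussian tail bounds. ∎

From now on we work on this event. Given $X\in T$, the density of $X$ is within a factor $\kappa$ of uniform. Hence $\mathbb E_Tg^2\asymp\sup_Tg^2$ for affine $g$, and $\mathrm{Var}_T(e)\asymp U^2$. By (E1) there is a constant $C_0$ such that, when $t\ge C_0L$, every affine $g$ satisfies
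$$\|g\|_T^2=\big(1+\mathcal O(\sqrt{L/t})\big)\,n\!\int_Tg^2dP\asymp t\sup_Tg^2,\qquad\text{and so}\qquad E\asymp tU^2.\tag{3}$$
For every box and every affine $g$ it follows that
$$\Big|\,\|g\|_T-\Big(n\int_Tg^2dP\Big)^{1/2}\Big|\le C\sqrt L\,\sup_T|g|.\tag{4}$$
Indeed, if $t<C_0L$ then $nP(T)\le CL$ by (E1), and both terms on the left obey the bound. Taking $g=1$ shows that boxes without cases have probability at most $CL/n$, and small boxes at most $CL^2/n$.

### A.3 Representation of the fits and gains

Fix a state $(T,e)$ and a predictor $j$. Let $B$ be $T$ or one of the two children of a split on $j$. Let $\hat\ell_B$ be the least squares line of $e+\epsilon$ on $x_j$ in $B$. Let $\ell_B$ be the population regression line of $e$ on $x_j$ given $X\in B$. The gain of PLIN at pivot $s$ over LIN, and its population version, are
$$\hat G(s)=\sum_B\|\hat\ell_B-\hat\ell_T\|_B^2,\qquad G(s)=\sum_Bn\int_B(\ell_B-\ell_T)^2dP,$$
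where the sums run over the two children.

**Lemma 8.** *For all such $B$ and $s$,*
$$\|\hat\ell_B-\ell_B\|_B\le C(1+U)\sqrt L,\qquad\big|\hat G(s)^{1/2}-G(s)^{1/2}\big|\le C(1+U)\sqrt L.\tag{5}$$
*Moreover, there is a number $\mu$, not depending on $B$, such that*
$$\sup_B|\ell_B-b_jx_j-\mu|\le C\omega(h_j)U.\tag{6}$$

*Proof.* The function $e-\ell_B$ is affine and has mean square at most $\mathrm{Var}_B(e)$, so $\sup_B|e-\ell_B|\le CU$. For $g=\hat\ell_B-\ell_B$ the normal equations give
$$\|g\|_B^2=\langle g,e-\ell_B\rangle_B+\langle g,\epsilon\rangle_B .$$
The second term is at most $C\sqrt L\|g\|_B$ by (E2). The first is at most $CU\sqrt L\|g\|_B$. If $B$ has fewer than $C_0L$ cases this is the Cauchy–Schwarz inequality. Otherwise it follows from (E1) and (3), since $\int_Bg(e-\ell_B)\,dP=0$. This proves the first part of (5). The second part follows from the first, from (4) with $g=\ell_B-\ell_T$, and from the triangle inequality.

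Given $X\in T$ and $X^{(j)}=x_j$, the density of the other predictors changes by a factor $1+\mathcal O(\omega(h_j))$ as $x_j$ varies. So the conditional mean of $e-b_jx_j$ stays within $C\omega(h_j)U$ of a constant $\mu$. Projection onto lines does not increase the mean square, and for lines the root mean square is comparable to the supremum. This gives (6). ∎

### A.4 A single step

We use the subscript "sel" for the selected candidate.

**Lemma 9.** *Consider a state with a large box.*

(a) *Every candidate has $\mathrm{RSS}\ge0.9t$. If $v$ belongs to the selected candidate and $\mathrm{RSS}_*$ to any candidate, then*
$$\mathrm{RSS}_{\rm con}-\mathrm{RSS}_{\rm sel}\ge0.9(v-1)\log t,\tag{7}$$
$$\mathrm{RSS}_{\rm sel}\le\mathrm{RSS}_*+C(1+U^2)L.\tag{8}$$

(b) *If a model other than CON is selected on predictor $j$ and $T'$ is large, then*
$$\sup_{T'}|e'-(e-\ell_{T'})|\le C(1+U)\sqrt{L/t'}.\tag{9}$$
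*Consequently*
$$\sup_{T'}|e'|\le CU+C\sqrt{L/t'},\qquad|u_j'|\le C\omega(h_j)U+C(1+U)\sqrt{L/t'}.\tag{10}$$

(c) *If the state is active, then CON is not selected and each successor has $E'\le(1-c)E$. There is a constant $\omega_0>0$ such that, if the selected predictor $j$ has $\omega(h_j)\le\omega_0$, then $|u_j|\ge cU$.*

*Proof.* (a) The residuals of a candidate equal $\epsilon$ plus a function that is affine on each of at most two boxes. By (E2) its RSS is at least $\|\epsilon\|_T^2-CL\ge0.9t$. It is also at most $\mathrm{RSS}_{\rm con}\le C(1+U^2)t$. The selection rule gives $\mathrm{RSS}_{\rm con}\ge t^{(v-1)/t}\,\mathrm{RSS}_{\rm sel}$ and $\mathrm{RSS}_{\rm sel}\le t^{6/t}\,\mathrm{RSS}_*$. These imply (7) and (8).

(b) For LIN, (9) follows from (5) and (3). The three splitting models are subspaces of PLIN at the same pivot, and that PLIN fit is a candidate. By Pythagoras and (8), the selected fit is within $C(1+U)\sqrt L$ of it in the norm $\|\cdot\|_T$. The PLIN fit equals $\hat\ell_{T'}$ on $T'$, so (9) again follows from (5) and (3). For (10) use $\sup_{T'}|e-\ell_{T'}|\le CU$ and (6).

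(c) We have $E=\sum_ib_i\langle e-\bar e,x_i-\bar x_i\rangle_T$ and $|b_i|\,\|x_i-\bar x_i\|_T\le\sqrt t\,U$. So for some $i$ the projection of $e$ on $x_i-\bar x_i$ has norm at least $E/(p\sqrt t\,U)$. By (3) and (E2), the best LIN candidate in any large box satisfies
$$(\mathrm{RSS}_{\rm con}-\mathrm{RSS}_{\rm lin})^{1/2}\ge c\sqrt t\,U-C\sqrt L.\tag{11}$$
In an active state, (2) and (8) now give
$$\mathrm{RSS}_{\rm con}-\mathrm{RSS}_{\rm sel}\ge ctU^2,\tag{12}$$
so CON is not selected. View $e'$ as a piecewise affine function on $T$. By (E2),
$$\mathrm{RSS}_{\rm con}=\|\epsilon\|_T^2+(1+o(1))E,\qquad\mathrm{RSS}_{\rm sel}\ge\|\epsilon\|_T^2+\|e'\|_T^2-C\sqrt L\|e'\|_T .$$
Together with (12) and $L=o(E)$ this yields $E'\le\|e'\|_T^2\le(1-c)E$.

Finally, the gain over CON of any model on predictor $j$ is at most the gain of LIN on $j$ plus $\max_s\hat G(s)$. By (5) and (6) its square root is at most
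$$C\sqrt t\,\big(|u_j|+\omega(h_j)U\big)+C(1+U)\sqrt L .$$
Comparing with (12) and using (2) gives $|u_j|\ge cU$ when $\omega(h_j)$ is small enough. ∎

## B Proof of the convergence rate for general designs

The *trunk* consists of the active states all of whose predecessors are active. Let $A$ be the number of trunk states in which a split is made. At the root $E\le Cn$, and in an active state $E\ge cL^2$. By Lemma 9(c), each path in the trunk therefore has at most $CL$ steps. Since CON is never selected there, the trunk is left through exactly $A+1$ states, which we call *exit states*. If the root is not active, it is the only exit state.

### B.1 The tree below the trunk

**Lemma 10.** *Suppose that $U\le C$ throughout the trunk. Then PILOT agrees with the free run in all large boxes, its small leaves contain at most $C(A+1)L^4$ cases in total, and*
$$N_n\le C(A+1)L^4,\qquad R_n\le C(A+1)L^5/n.$$
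*If $e$ denotes the final error of the free run, then also*
$$nR_n\ge c\sum_{\text{large leaves }T}\|e\|_T^2.\tag{13}$$

*Proof.* Consider an exit state $(T,e)$ with a large box, so that $E\le CL^2$. All five models contain the constants, so we may subtract $\bar e$ from $e$ without changing the result of the next step.

Take a finite nonempty set of steps of the free run, starting from this state and closed under predecessors. Let $e^*$ be the error after these steps, and let $\Pi$ be the projection in (E3) for the resulting partition. Since $\Pi e^*=e^*$, the total decrease of the RSS is
$$\|e+\epsilon\|_T^2-\|e^*+\epsilon\|_T^2=E+2\langle e,\epsilon\rangle_T+\|\Pi\epsilon\|_T^2-\|e^*+\Pi\epsilon\|_T^2 .$$
By (7), a split in a box with $t_l$ cases contributes at least $3.6\log t_l$ to the left side. A LIN step contributes at least $0.9\log t_l$, and a CON step a nonnegative amount. Using (E2) and (E3) we obtain
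$$0.6\sum_l\log t_l+\|e^*+\Pi\epsilon\|_T^2\le CL^2,$$
where the sum is over the steps other than CON. So the free run makes at most $CL^2$ steps below this state. A second use of (E3) gives $\|\Pi\epsilon\|_T^2\le CL^2$, and hence
$$\|e^*\|_T^2\le CL^2.\tag{14}$$

By (3) and (14), the error is bounded by a constant on every large box below an exit state. By (10) the same holds in the trunk and in the large exit states. By (E4) the truncation interval contains $[-\sqrt L+C,\sqrt L-C]$ and lies in $[-C\sqrt L,C\sqrt L]$. So the first truncation never acts in a large box, and $(\hat f-f)^2\le CL$ everywhere.

The free run ends in at most $C(A+1)L^2$ boxes. The large ones are leaves of PILOT. Each small one has fewer than $L^2$ cases, hence fewer than $L^2$ leaves. This gives both counts.

For a large leaf $T$, let $T^b$ be the smallest box containing its cases. The second truncation does not act on $T^b$, so $f-\hat f=e$ there. By (3), $n\int_{T^b}e^2dP\asymp\|e\|_T^2$. This proves (13), and by (14) the boxes $T^b$ contribute at most $C(A+1)L^2/n$ to $R_n$. Each set $T\setminus T^b$ is covered by $2p$ boxes without cases. These sets and the small boxes have total probability at most $C(A+1)L^4/n$, and on them the squared error is at most $CL$. ∎

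### B.2 The error along the trunk

**Lemma 11.** *Let $q$ be continuous. Then $U\le C$ throughout the trunk. Moreover, suppose that predictor $j$ is selected in a trunk state with $\omega(h_j)\le\omega_0$, and that its next selection along a path occurs in a trunk state $(T'',e'')$. Then*
$$U''\le C_1\,\omega(h_j)\,U.\tag{15}$$

*Proof.* We bound $V=\mathrm{Var}_T(e)\asymp U^2$ along a path. Let $h_0>0$ be a small constant with $\omega(h_0)\le\omega_0$. Consider a step on predictor $j$ between two trunk states. Since $\sqrt{L/t'}\le\min(1,U')/\sqrt L$, the bounds (10) give
$$U'\le CU,\qquad|u_j'|\le C\big(\omega(h_j)+L^{-1/2}\big)U.\tag{16}$$
There are three cases.

*Case $h_j'>h_0$.* Lemma 9(c) and (3) give $P(T')V'\le P(T)V$. Also
$$P(T)/P(T')\le1+\kappa(h_j/h_j'-1)\le(h_j/h_j')^\kappa .$$
All such steps on a path together multiply $V$ by at most $h_0^{-p\kappa}$.

*Case $h_j>h_0\ge h_j'$.* This occurs at most $p$ times on a path, and $V'\le CV$ by (16).

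*Case $h_j\le h_0$.* Let $Q$ be the law of the predictors other than $j$ given $X\in T$. On both $T$ and $T'$, the conditional law of $X$ has density $1+\mathcal O(\omega(h_0))$ with respect to the product of $Q$ and the uniform law on the $j$-th side. With $V_0$ the variance of $\sum_{i\neq j}b_ix_i$ under $Q$, this gives
$$V=\frac{u_j^2}{12}+V_0+\mathcal O(\omega(h_0)U^2),\qquad V'=\frac{u_j'^2}{12}+V_0+\mathcal O(\omega(h_0)U^2).$$
Here $|u_j|\ge cU$ by Lemma 9(c), and $u_j'$ obeys (16). None of these constants depends on $h_0$, so $V'\le V$ if $h_0$ is small enough.

This proves that $U\le C$. For (15), let $(T',e')$ be the state just after the first of the two selections. Then $u_j''=u_j'$ and $t''\le t'$. Lemma 9(c) and (10) give
$$cU''\le|u_j'|\le C\omega(h_j)U+C\sqrt{L/t''}\le C\omega(h_j)U+CU''/\sqrt L,$$
and the last term is absorbed by the left side. ∎

### B.3 Proof of Theorem 1

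By Lemmas 10 and 11 it suffices to bound $A$. Take $\delta,\zeta\in(0,1)$ with $\omega(\delta)\le\omega_0$ and $C_1\omega(\delta)\le\zeta$. In the trunk $n^{-1/2}\le U\le C$. By (15), for each $j$ a trunk path contains at most
$$M=1+\frac{\log_2(C\sqrt n)}{\log_2(1/\zeta)}$$
steps on predictor $j$ with $h_j\le\delta$.

We count the exit states by a random walk down the trunk. At a split on $j$ with $h_j\le\delta$, choose each child with probability $1/2$. At a split with $h_j>\delta$, choose a child with probability
$$\Big(1-\frac1L\Big)\frac{h_j'}{h_j}+\frac1{2L}.$$
Fix a path and a predictor $j$. Over the splits on $j$ with $h_j'>\delta$, the ratios $h_j'/h_j$ have product at least $\delta$. At most one split has $h_j>\delta\ge h_j'$, and it contributes a factor of at least $1/(2L)$. The remaining splits on $j$ contribute at least $2^{-M}$. Each exit state is thus reached with probability at least $(1-1/L)^{CL}\big(\delta\,2^{-M}/(2L)\big)^p$. These probabilities sum to one, so
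$$A+1\le C\,(L\,2^M/\delta)^p.\tag{17}$$

For (i), take $\zeta$ to be a sufficiently small constant and then choose $\delta$ by uniform continuity.

For (ii), put $\lambda=\sqrt{\log_2(n)/(2\alpha)}$, $\delta=2^{-\lambda}$ and $\zeta=C\delta^\alpha$. Then
$$M=1+\frac{\alpha\lambda^2+\mathcal O(1)}{\alpha\lambda-\mathcal O(1)}=\lambda+\mathcal O(1),$$
and (17) gives $A+1\le CL^p2^{2p\lambda}=CL^p\rho_n$.

Finally, the first truncation always ensures $R_n\le C(1+\max_i\epsilon_i^2)$. By Cauchy–Schwarz, the complement of the event in Lemma 7 contributes $\mathcal O(L/n)$ to $\mathbb E[R_n]$. ∎

## C Proof of the exact rate

In this section $q$ is given by (1) with $\theta\le1/p$. Then $\kappa\le2$ and $\omega(h)\le\theta h$. We also take $\theta\le\omega_0$, where $\omega_0$ is the constant of Lemma 9 for $\kappa\le2$. Constants may depend on $p$, $\theta$ and $\beta$ unless they are called absolute.

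### C.1 A deterministic recursion

Put
$$w_i=b_ih_i^2=u_ih_i,\qquad W=\max_iw_i,\qquad S_j=\sum_{i\ne j}w_i .$$
We call a step *regular* if it is a split on some predictor $j$ and satisfies:

- (S1) $u_j\ge cU$, with the constant of Lemma 9(c);
- (S2) $|h_j'/h_j-1/2|\le\sqrt{h_j}/12+2^{-k_n}$;
- (S3) $\theta^2h_j'^2S_j/100\le w_j'\le\theta^2h_j'^2S_j$.

The first two properties resemble population CART for a linear function and a uniform design, which cuts at the midpoint of the side maximizing $|b_j|h_j$ (see Wycoff, 2024). The update (S3) is specific to PILOT.

**Lemma 12.** *If a state is reached from the root by $k\le k_n$ regular steps, then for all $i$ we have $w_i>0$ and*
$$h_i\asymp2^{-k/p},\qquad\log_2w_i=-\frac{k^2}{p(p-1)}+\mathcal O(k+1).\tag{18}$$
*The second formula also holds with $U$ in place of $w_i$.*

*Proof.* At the root $w_i=\beta_i>0$, and (S3) preserves positivity. Let $m_j$ be the number of splits on $j$ so far. By (S2), $h_j\le(2/3)^{m_j}$. The deviations from $1/2$ in (S2) therefore have a bounded sum, and $h_j\asymp2^{-m_j}$.

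Since $\theta^2p\le1$, (S3) gives $W'=\max_{i\neq j}w_i\le W$. By induction, every state on the path satisfies
$$ch_i^2W\le w_i\le W\quad\text{for all }i.\tag{19}$$

Next we show that $m_j-m_i\le C$ for $i\ne j$. Just after a split on $j$ we have $u_j\le h_jW$ by (S3), and $u_i\ge ch_iW$ by (19). Suppose that $j$ is split again before $i$. Then $u_i,u_j,h_i,h_j$ have not changed in the meantime, so (S1) gives $h_j\ge ch_i$ and hence $m_j-m_i\le C$. If instead $i$ is split in between, then $m_j-m_i$ is no larger after the second split on $j$ than after the first. After the very first split on $j$ the difference is at most 1, and between splits on $j$ it cannot increase. The claim follows, and with it $h_i\asymp2^{-k/p}$.

Now consider
$$\Phi=\frac1W\prod_{i=1}^pw_i,$$
the product of the $p-1$ smallest $w_i$. Since the sides are comparable, (S1) gives $w_j\asymp W$, so $\Phi\asymp\prod_{i\ne j}w_i$. By (S3), $w_j'\asymp h_j^2W'$, so $\Phi'\asymp h_j^2\prod_{i\ne j}w_i$. The step at depth $l$ thus multiplies $\Phi$ by a factor of order $2^{-2l/p}$. At depth $k$ we get
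$$\log_2\Phi=-k^2/p+\mathcal O(k+1).$$
By (19), the numbers $\log_2w_i$ and $\log_2U$ all lie within $\mathcal O(k+1)$ of each other. Dividing by $p-1$ gives (18). ∎

Since $k_n^2/(p(p-1))=\frac12\log_2n$, we can fix an integer $d$ so large that, with $k_0=\lfloor k_n\rfloor-d$, formula (18) implies
$$w_i\ge n^{-1/2}\,2^{5k_n}\quad\text{for }k\le k_0,\qquad\qquad U\le n^{-1/2}\,2^{Ck_n}\quad\text{for }k=k_0.\tag{20}$$

### C.2 The first levels of the tree

**Lemma 13.** *If $\theta\le\theta_0(p)$, then on every path the first $k_0$ steps are regular and all states up to depth $k_0$ are active.*

*Proof.* We use induction. Consider a state reached by $k\le k_0$ regular steps. By (18) and (4) we have $U\le C$ and $t\asymp n2^{-k}$. By (20) the state is active. Lemma 9(c) shows that a model other than CON is selected, on a predictor $j$ that satisfies (S1).

*The conditional mean.* Let $x^0$ be the center of $T$ and put $D(x_j)=1+\theta\big(x_j+\sum_{i\ne j}x_i^0\big)\in[1,2]$. Given $X\in T$, the density of $X^{(j)}$ is proportional to $D$. Direct integration gives
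$$\mathbb E_T[X^{(i)}\mid X^{(j)}=x_j]=x_i^0+\frac{\theta h_i^2}{12D(x_j)}\qquad(i\ne j),$$
and therefore
$$\mathbb E_T[e\mid X^{(j)}=x_j]=\text{const}+b_jx_j+\frac{\theta S_j}{12D(x_j)}.\tag{21}$$
Parametrize the $j$-th side by $z\in[0,1]$, so that $D=D_0(1+\eta z)$ with $\eta=\theta h_j/D_0$. Up to an affine function of $z$, the right side of (21) equals
$$\Lambda\,\frac{z^2}{1+\eta z},\qquad\text{where}\quad\Lambda=\frac{\theta S_j\eta^2}{12D_0}\asymp h_j^2S_j .$$
By (18) and (20) this curved part is far above the noise level:
$$\sqrt{L/t}\le2^{-3k_n}\Lambda.\tag{22}$$

*The pivot.* The best linear approximation of $z^2$ on an interval of length $a$ has integrated squared error $a^5/180$. For the function $z^2$ and the uniform law, the gain of two lines over one at the pivot $z=1/2+y$ is thus
$$\frac{1-z^5-(1-z)^5}{180}=\frac1{192}-\frac{y^2}{72}-\frac{y^4}{36}.$$
Passing to $z^2/(1+\eta z)$ changes the function by at most $\eta$. Passing to the density proportional to $1+\eta z$ changes squared norms by a factor $1+\mathcal O(\eta)$. So squared distances to subspaces change by at most an absolute constant times $\eta$, uniformly in the pivot. With (5) and (22) we obtain
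$$\left|\frac{\hat G(s)}{nP(T)\Lambda^2}-\Big(\frac1{192}-\frac{y^2}{72}-\frac{y^4}{36}\Big)\right|\le C_2\theta h_j+C2^{-3k_n},\tag{23}$$
where $C_2$ is absolute.

Boxes without cases have probability at most $CL/n$, so there is a pivot $s_0$ with $|y|\le CL/t\le2^{-3k_n}$. Comparing with PLIN at $s_0$ in (8), the selected model improves on LIN for predictor $j$ by at least $\hat G(s_0)-CL$. For small $\theta$ this is positive by (22) and (23), so the selected model is a split. Its pivot $s$ satisfies $\hat G(s)\ge\hat G(s_0)-CL$. Then (23) gives
$$y^2\le144\,C_2\theta h_j+C2^{-3k_n}.$$
This implies (S2) when $\theta$ is below an absolute constant. In particular, both children have $t'\asymp t$.

*The new slope.* The slope of the regression line of a smooth function lies between the extreme values of its derivative. By (21) and $1\le D\le2$, the $j$-th slope of $e-\ell_{T'}$ lies in $[\theta^2S_j/48,\ \theta^2S_j/12]$. By (9), $w_j'$ differs from $h_j'^2$ times this slope by at most $C\sqrt{L/t}$. This is $o(h_j'^2S_j)$ by (22), and (S3) follows. ∎

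### C.3 Proof of Theorem 3

*Upper bounds.* Follow a trunk path beyond depth $k_0$. When predictor $j$ is first selected there, $u_j$ still has its value from depth $k_0$. Lemma 9(c) and (20) then give $U\le C|u_j|\le Cn^{-1/2}2^{Ck_n}$. By (15) and (18), from one selection of $j$ to the next, $U$ is multiplied by at most $C2^{-k_0/p}$. Since $U\ge n^{-1/2}$ in the trunk, each predictor is selected only a bounded number of times. So the trunk has depth at most $k_0+C$, and $A\le C2^{k_n}$. Lemmas 10 and 11 give the upper bounds.

*Lower bound on the size.* By Lemmas 10 and 13 the tree is complete down to depth $k_0$. Hence $N_n\ge m:=2^{k_0}\ge c\,2^{k_n}$.

*Lower bound on the risk.* For a box with $t>0$ cases put $Z(T)=t^{-1/2}\sum_{X_i\in T}\epsilon_i$. We first show that the $m$ nodes at depth $k_0$ satisfy
$$\sum_TZ(T)^2\ge cm.\tag{24}$$
These nodes depend on the noise, so we compare them with a small fixed family of partitions.

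Let $r=\lceil\log_2L\rceil$. Let $\mathcal F$ consist of the complete recursive partitions of depth $k_0$ that cut at multiples of $1/n$ in the first $k_0-r$ levels and at midpoints in the last $r$ levels. Then
$$|\mathcal F|\le p^m\,n^{m2^{-r}}\le(3p)^m.$$
Condition on the design. For a member of $\mathcal F$ whose cells all contain cases, the sum of $Z^2$ over its cells is $\chi^2_m$. For $0<a<1$ the Chernoff bound gives $\Pr(\chi_m^2\le am)\le(3a)^{m/2}$. Choose $a$ so that $3p\sqrt{3a}=1/2$. With probability at least $1-2^{-m}\ge1-n^{-2}$, all these sums exceed $am$.

To the actual tree we associate the member of $\mathcal F$ that uses the same predictors and rounds the pivots in the first $k_0-r$ levels. Let $T^\circ$ be the cell corresponding to $T$. In the last $r$ levels all sides are at most $C2^r2^{-k_0/p}$. By (S2), each cut there deviates from the midpoint by at most a fraction $2^{-ck_n}$ of the side. So corresponding faces of $T$ and $T^\circ$ are within distance
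$$\frac1n+Cr\,2^r2^{-k_0/p}2^{-ck_n}=o\big(2^{-k_0/p}/L\big).$$
The symmetric difference of $T$ and $T^\circ$ is a disjoint union of at most $4p$ boxes. By (18) and (4), each of these has $o(t/L)$ cases. By (E2) the sum of the errors $\epsilon_i$ over each is $o(\sqrt t)$. Thus $Z(T^\circ)=(1+o(1))Z(T)+o(1)$, which proves (24).

Every large leaf ends with a CON fit, so the final residuals $e+\epsilon$ sum to zero in it. By Lemma 10 and (E4), the sum of $|\epsilon_i|$ over all small leaves is at most $C2^{k_n}L^{9/2}$. For a node $T$ at depth $k_0$ this is $o(\sqrt t)$. The Cauchy–Schwarz inequality now gives
$$|Z(T)|\le\Big(\sum_{\text{large leaves }B\subset T}\|e\|_B^2\Big)^{1/2}+o(1).$$
Squaring and summing over $T$, we conclude from (24) and (13) that $nR_n\ge cm$. ∎

### C.4 Proof of Corollary 4

By Lemma 13, the tree stopped at depth $K\le k_0$ has $2^K$ leaves, all of them large. Put $\Delta_K=2^{-K^2/(p(p-1))}$. In each leaf, (3) and (18) give
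$$\|e\|_T^2\ge E\ge t\,2^{-CK}\Delta_K^2 .$$
Applying (10) to the last step and using (18) and (20) gives $\sup_T|e|\le2^{CK}\Delta_K$.

As in the proof of Lemma 10, the boxes $T^b$ contribute an amount of order $n^{-1}\sum_T\|e\|_T^2=2^{\mathcal O(K)}\Delta_K^2$ to the risk. Their complement contributes at most $C2^KL^2/n$, which is below $2^{CK}\Delta_K^2$ by (18) and (20). ∎

## D Proofs of Propositions 5 and 6

*Proof of Proposition 5.* As long as no split has occurred in the free run, the RSS in the root does not increase. Hence $\|e\|^2\le Cn$, so by (3) the error and its slopes are bounded, and the first truncation does not act.

Fix $j$. Up to a line in $X^{(j)}$, the residual equals
$$\epsilon+\sum_{i\neq j}b_i\big(X^{(i)}-\mathbb E[X^{(i)}\mid X^{(j)}]\big).$$
This is a combination of $p$ fixed vectors with bounded coefficients. Let $\xi$ be one of these vectors, with the cases ordered by $X^{(j)}$. Given the values of $X^{(j)}$, its entries are independent, centered and sub-Gaussian with variance proxy 1.

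We claim that, with probability tending to one, the projection of $(\xi_1,\dots,\xi_k)$ onto lines in $x_j$ has squared norm at most $C\log L$ for all $k$. Bounds of this type go back to Darling and Erdős (1956). For $k\le L^2$ the claim follows from a union bound over at most $2L^2$ unit vectors. For $k>L^2$, a line $g$ of unit norm on the first $k$ cases is monotone, and by (3) it is bounded there by $C/\sqrt k$. Summation by parts gives
$$|\langle g,\xi\rangle|\le\frac C{\sqrt k}\max_{l\le k}|\xi_1+\dots+\xi_l|.$$
The maximum exceeds $x\sqrt k$ with probability at most $2\exp(-x^2/2)$. Taking $x^2=4\log L$ for $k=n$ and for the $\mathcal O(L)$ dyadic values of $k$ proves the claim. The same argument applies to the last $k$ cases.

It follows that $\hat G(s)\le C\log L$ for all predictors, pivots and steps in the root. By Lemma 9(a), a split has a BIC no higher than LIN on the same predictor only if it improves the RSS by at least $2.7L$. So no split occurs.

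By (7) the run is finite and ends with CON. At that point (8) and (11) give $nU^2\le CL$. After the CON fit we have $\bar e=-\bar\epsilon$, so $\|e\|^2\le CL$ by (3) and (E2). The smallest box containing the data therefore contributes $\mathcal O(L/n)$ to the risk. Its complement has probability $\mathcal O_P(1/n)$, and there $(\hat f-f)^2\le CL$. ∎

*Proof of Proposition 6.* In a large box, LIN has a lower BIC than CON as soon as it gains more than $C(1+U^2)L$. By (11) and (2), this holds for the best LIN candidate in every active state. That candidate satisfies (12), so $E'\le(1-c)E$ as before. The trunk is therefore a finite run of LIN fits in the root, with $A=0$ and $U\le C$.

The proof of Lemma 10 used the selection rule only through (7), and through (10) for steps in the trunk. The first remains valid because the modified rule never selects a model with a higher BIC than CON. The second holds for any LIN fit. Lemma 10 with $A=0$ gives the result. ∎
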